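# Combining Regression Procedures under Stable Errors of Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive regression by mixing (Yang (2001)) treats errors whose density is known up to an unknown scale function. Its theory requires a finite variance. We ask what it costs, without that requirement, to match the squared $L_2$ risk of the best of $J$ candidates with leading constant one. Write $N=n/\log J$, so that the usual price is of order $1/N$.

For symmetric $\alpha$-stable errors, the answer depends on the arithmetic of $\alpha$. If $\alpha/2$ is rational with denominator $r$, the minimax price has exact order $N^{-1}(\log N)^{(2-\alpha)(r-\min(1,1/\alpha))}$. If $\alpha$ is irrational, no power of $\log N$ suffices. For almost every $\alpha$ the price is $N^{-1}\exp\{(2-\alpha+o(1))\sqrt{(\log N)/\alpha}\}$.

The effect is caused by heteroscedasticity. With an unknown constant scale, the extra factor is at most of order $(\log N)^{1/5}$ for every $\alpha$, and it is bounded for $\alpha<1$. We also find the exact order for $t$ errors with at most two degrees of freedom, where arithmetic plays no role.

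**Keywords:** Aggregation, heteroscedasticity, minimax risk, Müntz polynomials, stable distributions.

## 1 Introduction

This work determines the price of combining regression estimators when the errors have a known heavy-tailed shape and a scale that varies in an unknown way with the explanatory variable.

The model is that of Yang (2001). His algorithm ARM weights the candidates by their likelihood on held-out data. Its risk is bounded by a constant multiple of the best candidate's risk, plus a variance estimation term and a penalty of order $(\log J)/n$. The theory admits $t$ errors only with more than two degrees of freedom. Yet the regression function remains well defined as a center of symmetry, and a Cauchy location parameter can be estimated at the usual rate. Is the finite variance only a convenience, or does adaptation cost more without it?

The standard measure of this cost is the smallest remainder in an oracle inequality with leading constant one. For Gaussian errors it has order $(\log J)/n$ (Tsybakov (2003)). For bounded responses this order is attained by the star estimator (Audibert (2007)) and, in expectation, by exponential weights (Høgsgaard, Rebeschini and Wegel (2026)). Heavy tails are treated by Audibert (2009), Mendelson (2017), and Mourtada, Vaškevičius and Zhivotovskiy (2021), whose results for squared loss need at least two moments. Without moments, $\rho$-estimation (Baraud, Birgé and Sart (2017)) gives bounds in Hellinger loss with a leading constant larger than one. Closest to our setting, Cheng, Wang and Yang (2015) combine forecasts under $t$ errors of unknown scale. Their Kullback–Leibler bound needs no variance, but their squared error bound again needs more than two degrees of freedom.

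We give matching upper and lower bounds beyond that boundary. We first reduce the problem to transforming a single response into a nearly unbiased estimate of its center. The reduction is assembled from known ideas: medians of means (see Lerasle and Oliveira (2011)), the star and midpoint constructions of Audibert and Mendelson, and the duality for linear functionals of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

The main contribution is the solution of the reduced problem when the scale is unknown. It uses Blaschke products and Müntz polynomials (see Borwein and Erdélyi (1995)) and a constrained equilibrium measure of the kind introduced by Rakhmanov (1996). Arithmetic properties of $\alpha$ are known to affect series expansions for the supremum of a stable process (Hubalek and Kuznetsov (2011)). We know of no earlier result in which they determine a minimax rate.

Section 2 gives the algorithm and Section 3 the reduction. The main results are in Section 4, and homoscedastic errors are treated in Section 5. Section 6 concludes, and Section 7 contains the proofs.

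## 2 The combining algorithm

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\sigma(X)\varepsilon .$$
The variable $X$ has an unknown distribution $P_X$ on a Euclidean space. The error $\varepsilon$ is independent of $X$ and has a known symmetric density $h$. The norm $\|\cdot\|$ is that of $L_2(P_X)$. The candidates $f_1,\dots,f_J$, $J\ge2$, are fixed functions, typically fitted on other data. We assume the following throughout.

**A1.** For known positive constants $A,\underline\sigma,\overline\sigma$, we have $|f|\le A$, $|f_j|\le A$ for all $j$, and $\underline\sigma\le\sigma(x)\le\overline\sigma$.

The algorithm uses a transformation $\phi$ of the response, to be chosen later.

*Step 1.* Let $q=\lceil2\log_2J\rceil$. Form $2q-1$ disjoint blocks of $n_0=\lfloor n/(2q-1)\rfloor$ observations.

*Step 2.* For each pair $j,j'$ and $c\in\{-1/6,1/3\}$, let $T_{jj'}(c)$ be the median of the block averages of
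$$(\phi(Y)-f_j(X))^2-(\phi(Y)-f_{j'}(X))^2+c\,(f_j(X)-f_{j'}(X))^2. \tag{1}$$

*Step 3.* Let $j_1$ minimize $\max_{j'}T_{jj'}(-1/6)$ over $j$.

*Step 4.* Let $j_2$ maximize $T_{j_1j'}(1/3)$ over $j'$. Return $\hat f=(f_{j_1}+f_{j_2})/2$.

The scale function is never estimated.

## 3 A general bound on the price of combining

Define the price of combining by
$$\Psi(n,J)=\inf_{\hat f}\ \sup\Big\{E\|\hat f-f\|^2-\min_j\|f_j-f\|^2\Big\}.$$
The infimum is over all rules based on the data and the candidates. The supremum is over $P_X$ and all $f,\sigma,f_1,\dots,f_J$ satisfying A1.

Let $\Lambda=[-A,A]\times[\underline\sigma,\overline\sigma]$. For $\lambda=(\theta,s)\in\Lambda$, let $p_\lambda$ be the density of $\theta+s\varepsilon$ and let $E_\lambda$ be the corresponding expectation. Put
$$b(\phi)=\sup_\lambda|E_\lambda\phi-\theta|,\qquad v(\phi)=\sup_\lambda E_\lambda\phi^2,\qquad D(N)=\inf_\phi\Big\{b(\phi)^2+\frac{v(\phi)}N\Big\}.$$

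**Proposition 1:** Let $N=n/\log J\ge8$. There are absolute constants $c,C>0$ such that the estimator of Section 2 satisfies
$$E\|\hat f-f\|^2\le\min_j\|f_j-f\|^2+C\Big(b(\phi)^2+\frac{v(\phi)}N\Big), \tag{2}$$
and $cD(N)\le\Psi(n,J)\le CD(N)$.

**Remarks:**

1. To combine procedures, fit them on half of the data, truncate the fits to $[-A,A]$, and apply the algorithm to the other half. Since $D(N/2)\le2D(N)$, conditioning on the first half gives, for $N\ge16$ and a nearly optimal $\phi$,
$$E\|\hat f-f\|^2\le\min_jE\|\hat f_{j,n/2}-f\|^2+CD(N).$$

2. Since $A\le b(\phi)+\sqrt{v(\phi)}$, we always have $D(N)\ge A^2/(2N)$. With a finite variance, $\phi(y)=y$ attains this order.

3. The lower bound does not rest on inconsistent candidates. Confining its construction to a set of probability $\eta\ge8/N$ gives the bound $c\eta D(\eta N)$, with every candidate having loss at most $4A^2\eta$.

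## 4 Stable and $t$ errors with an unknown scale function

From now on, $c$ and $C$ are positive constants that may depend on $h,A,\underline\sigma,\overline\sigma$ and may change from line to line. All statements are for $N=n/\log J$ sufficiently large and are otherwise uniform in $n$ and $J$.

The error is symmetric $\alpha$-stable, $0<\alpha<2$, if $Ee^{i\xi\varepsilon}=e^{-|\xi|^\alpha}$. An irrational $\alpha$ is *non-Liouville* if, for some $C$, $|\alpha-j/l|\ge l^{-C}$ for all integers $j$ and $l\ge2$. This includes almost every number and every algebraic irrational.

**Theorem 1:** Let the errors be symmetric $\alpha$-stable, and let $\underline\sigma<\overline\sigma$.

(i) If $\alpha/2=p/r$ in lowest terms and $a=\min(1,1/\alpha)$, then
$$\Psi(n,J)\asymp\frac{(\log N)^{(2-\alpha)(r-a)}}N.$$

(ii) If $\alpha$ is irrational, then $N\Psi(n,J)$ grows faster than every power of $\log N$, and
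$$\Psi(n,J)\le\frac1N\exp\Big\{(2-\alpha+o(1))\sqrt{\frac{\log N}\alpha}\Big\}. \tag{3}$$

(iii) If $\alpha$ is irrational and non-Liouville, then (3) holds with equality.

**Remarks:**

1. The power of $\log N$ is $1$ for Cauchy errors, $5/3$ for $\alpha=3/2$, $9/2$ for $\alpha=1/2$, and $39/7$ for $\alpha=7/5$. Thus the price is not monotone in the weight of the tails, and the Cauchy law is the cheapest non-Gaussian symmetric stable law. The constants are not uniform in $\alpha$.

2. The source of the dichotomy is the identity $E_\lambda\sin(\xi Y)=\sin(\xi\theta)e^{-s^\alpha\xi^\alpha}$ for $\xi>0$. Its expansion contains the powers $\xi^{m+\alpha l}$, with $m$ odd and $l\ge0$. Removing the bias means cancelling all of these but the first. Cancelling the exponent $g$ multiplies the variance bound by $(1+(2-\alpha)/(g-1))^2$, and coinciding exponents are paid for only once. The number of distinct exponents below $k$ has order $k$ for rational $\alpha$ and order $k^2$ for irrational $\alpha$.

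3. Clipping the response at level $T$ gives bias of order $T^{-\alpha}$ and second moment of order $T^{2-\alpha}$. With that transformation, (2) yields only $N^{-2\alpha/(2+\alpha)}$.

The $t$ density with $\nu<2$ degrees of freedom has tails of the same order as the $\nu$-stable density. Its price, however, involves no arithmetic.

**Theorem 2:** Let the errors have a $t$ distribution with $\nu$ degrees of freedom, and let $\underline\sigma<\overline\sigma$. Then
$$\Psi(n,J)\asymp\frac1N\times\begin{cases}(\log N)^{2-\nu},&0<\nu<2,\\ \log\log N,&\nu=2,\\ 1,&\nu>2.\end{cases}$$

The condition $\nu>2$ of Yang (2001) is therefore necessary and sufficient for a price of order $(\log J)/n$.

## 5 Homoscedastic errors

Let $\Psi_0(n,J)$ be the price when $\sigma(x)$ is an unknown constant in $[\underline\sigma,\overline\sigma]$. As in three-stage ARM, part of the data can now be used to estimate the scale. We then choose $\phi$ for the estimated scale alone.

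**Theorem 3:** Let the errors be symmetric $\alpha$-stable. If $\alpha<1$, then $\Psi_0(n,J)\asymp1/N$. If $1\le\alpha<2$, then for every $\delta>0$,
$$\Psi_0(n,J)\le C_\delta\frac{(\log N)^{(2-\alpha)(1-1/\alpha)+\delta}}N.$$

The exponent satisfies $(2-\alpha)(1-1/\alpha)\le3-2\sqrt2<1/5$. Hence heteroscedasticity increases the order of the price for every $\alpha\in(0,2)$. With a finite variance it never does.

## 6 Conclusion

In the heteroscedastic model of ARM, stable and $t$ errors of infinite variance still allow adaptation with leading constant one, at a price $N^{-1+o(1)}$. The usual price $1/N$ is not attainable. For stable errors, the extra factor is a power of $\log N$ exactly when $\alpha$ is rational. We have not determined the precise growth for Liouville $\alpha$, or the exact homoscedastic order for $\alpha\ge1$.

## 7 Proofs of the results

### Proof of Proposition 1

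*Upper bound.* Write $b=b(\phi)$ and $v=v(\phi)$. Let $j_*$ be the best index, and put
$$\Delta_j=\|f_j-f\|^2-\|f_{j_*}-f\|^2\ge0,\qquad d_{jj'}=\|f_j-f_{j'}\|.$$
The variable (1) equals $(f_{j'}-f_j)\{2\phi(Y)-(1+c)f_j-(1-c)f_{j'}\}$. Its standard deviation is at most $2(\sqrt v+A)d_{jj'}$, and its mean is within $2bd_{jj'}$ of $\Delta_j-\Delta_{j'}+cd_{jj'}^2$.

A median misses this mean by more than $2t(\sqrt v+A)d_{jj'}/\sqrt{n_0}$ only if $q$ block averages do. By Chebyshev's inequality, this has probability at most $(4/t^2)^q$. There are at most $2J^2\le4^q$ medians, so the probability that it happens for any of them is at most $(16/t^2)^q$. Since $q\ge2$, $n_0\ge N/16$ and $A\le b+\sqrt v$, there is a random $Z\ge0$ with $EZ^2\le C(b^2+v/N)$ such that
$$|T_{jj'}(c)-(\Delta_j-\Delta_{j'}+cd_{jj'}^2)|\le Zd_{jj'}\quad\text{for all }j,j',c.$$

Put $d=d_{j_1j_*}$ and $d'=d_{j_1j_2}$. Step 3 gives
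$$T_{j_1j_*}(-1/6)\le\max_{j'}T_{j_*j'}(-1/6)\le3Z^2/2,$$
and Step 4 gives $T_{j_1j_2}(1/3)\ge T_{j_1j_*}(1/3)$. Therefore
$$\Delta_{j_1}\le\tfrac32Z^2+\tfrac16d^2+Zd,\qquad \Delta_{j_2}\le\tfrac13(d'^2-d^2)+Z(d+d').$$
Twice the excess loss of $\hat f$ equals
$$\Delta_{j_1}+\Delta_{j_2}-\tfrac12d'^2\le\tfrac32Z^2+(2Zd-\tfrac16d^2)+(Zd'-\tfrac16d'^2)\le9Z^2 .$$
This proves (2). The argument needs the suprema defining $b$ and $v$ only over those $s$ in the range of $\sigma$.

*Lower bound.* Let $D=D(N)$ and $\gamma=1/(N\sqrt D)$. For probability measures $\pi_0,\pi_1$ on $\Lambda$, put $\theta_i=\int\theta\,d\pi_i$ and $p_i=\int p_\lambda\,d\pi_i$. For bounded $\phi$ define
$$F(\phi,\pi_0,\pi_1)=\theta_1-\theta_0-\int\phi\,(p_1-p_0)+\gamma\int\phi^2(p_0+p_1).$$
Let $M$ be the maximum of $F$ for a given $\phi$. Taking point masses shows that $v(\phi)\le M/(2\gamma)$ and that $E_\lambda\phi-\theta$ has oscillation at most $M$. Subtracting the constant $E_{(0,\overline\sigma)}\phi$ produces a transformation with $b\le M$ and $v\le2M/\gamma$. Hence $D\le M^2+2M\sqrt D$, so $M\ge0.4\sqrt D$.

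The function $F$ is convex in $\phi$, and affine and weakly continuous on the compact set of pairs $(\pi_0,\pi_1)$. By the minimax theorem of Fan (1953), some pair satisfies
$$\inf_\phi F=\theta_1-\theta_0-\frac\Gamma{4\gamma}\ge0.4\sqrt D,\qquad\text{where }\Gamma=\int\frac{(p_1-p_0)^2}{p_0+p_1}.$$
Move $\pi_1$ along the segment towards $\pi_0$ until $\theta_1-\theta_0=\sqrt D/8$. By convexity, we then have $\Gamma\le1/(2N)$. The squared Hellinger distance $\int(\sqrt{p_1}-\sqrt{p_0})^2$ is at most $\Gamma$.

Let $X$ be uniform on $[0,1]$, divided into $L=\lfloor\log_2J\rfloor$ equal intervals. For $\omega\in\{0,1\}^L$, let the candidate $f_\omega$ equal $\theta_{\omega_i}$ on the $i$th interval. Draw $\omega$ uniformly. Divide each interval into many equal cells. On each cell of the $i$th interval, draw a constant value of $(f,\sigma)$ independently from $\pi_{\omega_i}$.

We may assume $|\hat f|\le A$. As the cells shrink, the $n$ design points and a new test point fall in distinct cells with probability tending to one. The average of $E\|\hat f-f\|^2-\|f_\omega-f\|^2$ therefore converges to its value in the model where every point receives an independent draw of $\lambda$. In that model, the value of $f$ at the test point has conditional mean $f_\omega$, so the limit is $E\|\hat f-f_\omega\|^2$.

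In the limiting model, changing one coordinate of $\omega$ changes the law of one observation by at most $1/(2NL)\le1/n$ in squared Hellinger distance. The two sample laws thus have Hellinger affinity at least $1/2$, and the minimum of their densities has integral at least $1/8$. Assouad's argument, applied interval by interval, gives $E\|\hat f-f_\omega\|^2\ge(\theta_1-\theta_0)^2/32$. ∎

### Two lemmas for stable errors

Write $\tau=s^\alpha\in[\underline\tau,\overline\tau]$. We use the standard fact that $p_\lambda(y)\asymp(1+|y|)^{-1-\alpha}$ uniformly on $\Lambda$ (Zolotarev (1986)). In the lemmas and the proof of Theorem 1, $m$ is a positive odd integer and $l$ is a nonnegative integer. Let $\mathcal E$ be the set of all numbers $m+\alpha l$.

For a finite set $G\subset(1,\infty)$, define
$$B(z)=\prod_{g\in G}\frac{g-z}{g+z-\alpha},\qquad\text{so that}\qquad\frac1{B(1)}=\prod_{g\in G}\Big(1+\frac{2-\alpha}{g-1}\Big). \tag{4}$$
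We have $|B|=1$ on the line $\operatorname{Re}z=\alpha/2$, and $|B|\le1$ on $[1,\infty)$.

**Lemma 1:** For every such $G$ and every $\Omega>0$, there is a $\phi$ with
$$v(\phi)\le\frac{C\Omega^{\alpha-2}}{B(1)^2},\qquad b(\phi)\le\frac1{\Omega B(1)}\sum_{(m,l)\ne(1,0)}\frac{A^m\overline\tau^{\,l}}{m!\,l!}\,\Omega^{m+\alpha l}\,|B(m+\alpha l)|.$$

**Proof:** Let $\kappa$ be the multiplicative convolution, over $g\in G$, of the signed measures $(2g-\alpha)t^{g-\alpha-1}dt-\delta_1$ on $(0,1]$. Then $\int t^{\alpha/2}d|\kappa|<\infty$, and $\int t^zd\kappa=B(z)$ for $\operatorname{Re}z\ge\alpha/2$. Set
$$\phi(y)=\frac1{\Omega B(1)}\int\sin(\Omega ty)\,\kappa(dt).$$
In the variable $\log y$, the function $\Omega B(1)y^{-\alpha/2}\phi(y)$ is the convolution of $y^{-\alpha/2}\sin(\Omega y)$ with a finite measure whose Fourier transform has modulus one. By Plancherel's theorem,
$$\int_0^\infty\phi(y)^2y^{-1-\alpha}dy=\frac{\Omega^{\alpha-2}}{B(1)^2}\int_0^\infty y^{-1-\alpha}\sin^2y\,dy .$$
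This gives the bound on $v$. Since $|\sin x|\le|x|^{\alpha/2}$ and $E|\varepsilon|^{\alpha/2}<\infty$, Fubini's theorem gives
$$E_\lambda\phi=\frac1{\Omega B(1)}\int\sin(\Omega t\theta)\,e^{-\tau\Omega^\alpha t^\alpha}\kappa(dt).$$
Expand the sine and the exponential. The term $(m,l)=(1,0)$ equals $\theta$, and the other terms give the bound on $b$. ∎

For the converse, let $k\ge6$, $G\subset\mathcal E\cap[6,k]$ and $G^+=G\cup\{1,3,5\}$. Define $c_g$ by the partial fraction expansion
$$Q(z)=\frac8{(1-z)(3-z)(5-z)B(z)}=\sum_{g\in G^+}\frac{c_g}{g-z}.$$
Computing residues gives
$$c_1=\frac1{B(1)},\qquad |c_g|\le C\prod_{g'\in G\setminus\{g\}}\frac{g+g'}{|g-g'|}. \tag{5}$$
Let $S=\sum|c_g|$, and let $n_g$ be the least value of $m+l$ with $m+\alpha l=g$. With $C_1=4/(\alpha A)$, put
$$\overline\chi(\xi)=\min\{1,(C_1k/\xi)^k\}\,e^{-\underline\tau\xi^\alpha/2}.$$

**Lemma 2:** Suppose that $\underline\sigma<\overline\sigma$ and that $\Omega>0$ satisfies
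$$k^2S\,(\xi/\Omega)^k\,\overline\chi(\xi)\le1\quad\text{for all }\xi\ge\Omega. \tag{6}$$
Then every $\phi$ satisfies
$$\frac1{\Omega B(1)}\le C\Omega^{-\alpha/2}\sqrt{v(\phi)}+b(\phi)\,S\max_{g\in G^+}(Ck)^{n_g}\Omega^{-g}. \tag{7}$$

**Proof:** Let $P(x)=\sum c_gx^g$, and let $\vartheta$ denote the operator $x\,d/dx$. Since $Q(z)=O(|z|^{-3})$, we have $\sum c_g=\sum gc_g=0$. Consequently, for $j=0,1,2$ and $\operatorname{Re}z=\alpha/2$,
$$\int_0^1(\vartheta^jP)(x)\,x^{-z-1}dx=\sum_g\frac{c_gg^j}{g-z}=z^jQ(z).$$
Because $|B|=1$ on this line, Plancherel's theorem gives
$$\int_0^1(\vartheta^jP)^2x^{-1-\alpha}dx\le C,\qquad j=0,1,2. \tag{8}$$

Next we construct a signed measure on $\Lambda$. Let $K=\lceil3k/\alpha\rceil$. Let $\theta$ be a sum of $K$ uniform variables on $[-A/K,A/K]$ and $\tau$ a sum of $K$ uniform variables on $[\underline\tau/K,\overline\tau/K]$, all independent. If $\pi$ is the law of $(\theta,\tau)$, then
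$$\chi(\xi):=\int e^{i\theta\xi-\tau|\xi|^\alpha}d\pi=\Big(\frac{\sin(A\xi/K)}{A\xi/K}\Big)^KEe^{-\tau|\xi|^\alpha}.$$
Since $k+2\le K\le4k/\alpha$, direct differentiation shows that, for $\xi>0$ and $j=0,1,2$,
$$|\vartheta^j\chi(\xi)|+\xi^{(1+\alpha)/2}|\chi(\xi)|\le C\overline\chi(\xi). \tag{9}$$

For $m,l\le K$, the derivative $\partial_\theta^m\partial_\tau^l\pi$ is a signed measure on the parameter rectangle with total variation at most $(Ck)^{m+l}$. This is seen by putting each derivative on a different uniform factor. Integrating $e^{i\theta\xi-\tau|\xi|^\alpha}$ against it gives $(-i\xi)^m|\xi|^{\alpha l}\chi(\xi)$.

A real linear combination of these derivatives therefore yields a signed measure $\mu$ with total variation
$$|\mu|(\Lambda)\le S\max_g(Ck)^{n_g}\Omega^{-g}$$
such that $w=\int p_\lambda\,d\mu$ has Fourier transform $iW$. Here $W$ is odd, and $W(\xi)=P(\xi/\Omega)\chi(\xi)$ for $\xi>0$. Since also $W(\xi)=\int\sin(\theta\xi)e^{-\tau\xi^\alpha}d\mu$, letting $\xi\downarrow0$ in $W(\xi)/\xi$ gives
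$$\frac1{\Omega B(1)}=\int\theta\,d\mu\le\int\phi w+b(\phi)\,|\mu|(\Lambda).$$
By the Cauchy–Schwarz inequality, it remains to prove that
$$\int w(y)^2(1+|y|)^{1+\alpha}dy\le C\Omega^{-\alpha}. \tag{10}$$

The function $w$ is odd, and $\int w^2=C\int W^2$. Let $H(\xi)=\xi^2W''(\xi)=(\vartheta^2-\vartheta)W(\xi)$. Near zero, $W'$ is bounded and $W''$ is integrable. Fourier inversion and two integrations by parts give, for $y>0$,
$$|y\,w(y)|\le\int_0^\infty|H(t/y)|\,\frac{|\sin t|}{t^2}\,dt.$$
Since $\int_0^\infty|\sin t|\,t^{\alpha/2-2}dt<\infty$, Minkowski's inequality yields
$$\int_0^\infty w^2y^{1+\alpha}dy\le C\int_0^\infty H^2\xi^{-1-\alpha}d\xi .$$
By (9), the left side of (10) is therefore at most
$$C\sum_{j=0}^2\int_0^\infty(\vartheta^jP)(\xi/\Omega)^2\,\overline\chi(\xi)^2\,\xi^{-1-\alpha}d\xi .$$
The range $\xi\le\Omega$ contributes at most $C\Omega^{-\alpha}$ by (8). For $\xi\ge\Omega$ we have $|(\vartheta^jP)(\xi/\Omega)|\le k^2S(\xi/\Omega)^k$, so (6) gives the same bound. ∎

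### Proof of Theorem 1

By Proposition 1, it suffices to evaluate $D(N)$.

*Rational $\alpha$, upper bound.* Since $p$ and $r$ are coprime, $\mathcal E$ consists of all but finitely many of the points $1+2j/r$, $j\ge0$. By (4), both $G=\mathcal E\cap(1,k]$ and $G=\mathcal E\cap[6,k]$ satisfy
$$B(1)^{-2}\asymp k^{(2-\alpha)r}. \tag{11}$$
Apply Lemma 1 with the first choice and $\Omega=ck^a$. Only terms with $m+\alpha l>k$ remain in the sum. Since $a\le1$ and $a\alpha\le1$, for small $c$ their total is at most
$$e^{-k}\exp(eA\Omega+e^\alpha\overline\tau\Omega^\alpha)\le e^{-k/2}.$$
With $k=2\log N$ we obtain $b(\phi)^2=o(1/N)$ and $v(\phi)\le Ck^{(2-\alpha)(r-a)}$.

*Rational $\alpha$, lower bound.* Take $G=\mathcal E\cap[6,k]$. The points of $G^+$ are separated by a fixed $\delta>0$. The $i$th neighbor on either side of $g$ thus contributes at most $2k/(\delta i)$ to the product in (5). The product is at most $e^{4k/\delta}$, so $S\le C^k$.

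The two factors of $\overline\chi$ give
$$\sup_\xi\xi^k\overline\chi(\xi)\le\min\{(Ck)^k,(Ck^{1/\alpha})^k\}.$$
Hence (6) holds with $\Omega=C_0k^a$ for a large constant $C_0$.

Since $\alpha r=2p$, each $g\in\mathcal E$ has a representation with $l<r$, and also one with $m\le2p$. Thus $n_g\le ag+C$, and the maximum in (7) is at most $C^k$. By (7) and (11), every $\phi$ satisfies
$$v(\phi)\ge ck^{(2-\alpha)(r-a)}\qquad\text{or}\qquad b(\phi)\ge C^{-k}.$$
Choose $k$ to be a small multiple of $\log N$, so that the second alternative implies $b(\phi)^2\ge N^{-1/2}$. This proves (i).

*Irrational $\alpha$, growth beyond every power.* Fix any positive integer $r$, and let $G$ consist of the points $m+\alpha l\in[6,k]$ with $l<r$. These form $r$ disjoint progressions of step 2. So $G^+$ is uniformly separated, (11) holds, and $n_g\le g+r$. The preceding argument with $\Omega=C_0k$ gives
$$ND(N)\ge c_r(\log N)^{(2-\alpha)(r-1)}.$$
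As $r$ is arbitrary, the first claim of (ii) follows.

*Irrational $\alpha$, choice of exponents.* For the sharp constant, we use a set $G$ distributed according to the density
$$\rho(t)=\frac{t-\sqrt{(t^2-1)_+}}{2\alpha}=\frac1{2\alpha}\int_0^{\min(t,1)}\frac{u\,du}{\sqrt{t^2-u^2}},\qquad t>0.$$
We need the identity
$$\int_u^\infty\log\Big|\frac{x+t}{x-t}\Big|\frac{dt}{\sqrt{t^2-u^2}}=\pi\arcsin\big(\min(x/u,1)\big),\qquad x\ge0.$$
To verify it, differentiate in $z$ to check that
$$\int_0^{\pi/2}\log\frac{1+z\sin\beta}{1-z\sin\beta}\,\frac{d\beta}{\sin\beta}=\pi\arcsin z$$
in the upper half-plane. Then let $z\to x/u$, take real parts and substitute $t=u/\sin\beta$.

It follows that
$$V(x):=\int_0^\infty\log\Big|\frac{x+t}{x-t}\Big|\rho(t)\,dt\le V_*:=\frac{\pi^2}{8\alpha},\quad\text{with equality for }x\ge1. \tag{12}$$
Direct integration also gives $\int_0^\infty\rho(t)t^{-1}dt=\pi/(4\alpha)$.

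Fix $L>2$, and let $V_L(x)$ be the integral in (12) restricted to $t\le L$. Then
$$V_L(x)\ge V_*(1-2x/L)\qquad\text{for }x\ge1. \tag{13}$$
This is trivial for $x\ge L/2$. For $x<L/2$, the omitted integrand is at most $(4x/t)/(2\alpha t)$, whose integral is $2x/(\alpha L)\le2V_*x/L$.

For irrational $\alpha$, the set $\mathcal E\cap[0,x]$ has $x^2/(4\alpha)+O(x)$ points, with $O(x)$ of them in any unit interval. Moreover $\rho(t)\le t/(2\alpha)$, with equality on $[0,1]$. By thinning $\mathcal E$ beyond $k$, we can therefore choose
$$\mathcal E\cap[6,k]\subset G\subset\mathcal E\cap[6,Lk]$$
so that $k^{-2}\sum_{g\in G}\delta_{g/k}$ converges weakly to $\rho(t)dt$ on $[0,L]$ as $k\to\infty$. Points below $\epsilon k$ contribute $O(\epsilon k)$ to $\sum_G1/g$. Thus (4) gives
$$\log B(1)^{-2}=(2-\alpha)(I_L+o(1))k,\qquad I_L=2\int_0^L\frac{\rho(t)}t\,dt, \tag{14}$$
and $I_L\to\pi/(2\alpha)$ as $L\to\infty$.

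For $0<\epsilon<1/2$, the kernel
$$\mathcal K_\epsilon(x,t)=\log^+\frac{x+t}{\max(|x-t|,\epsilon)}$$
is continuous on $[0,L]^2$. Hence, uniformly for $x\in[0,L]$,
$$k^{-2}\sum_{g\in G}\mathcal K_\epsilon(x,g/k)=V_L(x)+O(\epsilon\log(1/\epsilon))+o(1). \tag{15}$$
Finally, define $k_0$ by $V_*k_0^2=\frac12\log N$. Then $\pi k_0/(2\alpha)=\sqrt{(\log N)/\alpha}$.

*Irrational $\alpha$, upper bound.* Add the finitely many points of $\mathcal E\cap(1,6)$ to $G$, which does not affect (14). Then $B$ vanishes on $\mathcal E\cap(1,k]$. For $1\le x\le L$, the factor indexed by $g$ contributes at least $\mathcal K_\epsilon(x,g/k)-O(1/k)$ to $-\log|B(kx)|$. Letting $\epsilon\downarrow0$ in (15), we get
$$|B(kx)|\le\exp\{-(V_L(x)-o(1))k^2\}$$
uniformly on this range.

Take $\Omega=\exp(-2V_*k/L)$. Using (13) for $g\le Lk$ and $|B(g)|\le1$ for $g>Lk$, we find
$$\sup_{g\ge k}\Omega^g|B(g)|\le\exp\{-(V_*-o(1))k^2\}.$$
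Since $1/(\Omega B(1))=e^{O(k)}$, Lemma 1 gives a bound of the same form for $b(\phi)$. With $k=(1+\delta)k_0$ we obtain $b(\phi)^2=o(1/N)$ and
$$\log v(\phi)\le(2-\alpha)(I_L+2V_*/L+o(1))k.$$
Letting $L\to\infty$ and $\delta\downarrow0$ proves (3).

*Non-Liouville $\alpha$, lower bound.* Return to $G\subset[6,Lk]$. Distinct points of $G^+$ are now at least $k^{-C}$ apart. We bound the logarithm of the product in (5) in three ranges.

- There are $O(k)$ terms with $|g-g'|\le1$, and together they contribute $O(k\log k)$.
- Counting by unit intervals, the terms with $1<|g-g'|\le\epsilon k$ contribute $O(k^2\epsilon\log(1/\epsilon))$.
- Each remaining term equals $\mathcal K_\epsilon(g/k,g'/k)$, so their sum is controlled by (15) and (12).

Letting $\epsilon\downarrow0$ gives $S\le\exp\{(V_*+o(1))k^2\}$.

Apply Lemma 2 with $Lk$ in place of $k$ and $\Omega=k^{3/\alpha}$. Condition (6) holds for large $k$, because $(\xi/\Omega)^{Lk}e^{-\underline\tau\xi^\alpha/2}$ decreases on $[\Omega,\infty)$ from the value $e^{-\underline\tau k^3/2}$. The maximum in (7) is at most $e^{O(k\log k)}$. By (7) and (14), every $\phi$ satisfies
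$$\log v(\phi)\ge(2-\alpha)(I_L-o(1))k\qquad\text{or}\qquad b(\phi)\ge\exp\{-(V_*+o(1))k^2\}.$$
With $k=(1-\delta)k_0$, the second alternative makes $Nb(\phi)^2$ at least a positive power of $N$. In both cases,
$$\log\{Nb(\phi)^2+v(\phi)\}\ge(2-\alpha)(I_L-o(1))k.$$
Letting $L\to\infty$ and $\delta\downarrow0$ proves (iii). ∎

### Proof of Theorem 2

The case $\nu>2$ follows from Remark 2 of Section 3, so let $\nu\le2$. After rescaling, $h(y)=c(1+y^2)^{-(\nu+1)/2}$ and $(0,1)$ is an interior point of $\Lambda$. Put $U(k)=\int_{|y|\le k}y^2h(y)\,dy$. We must show that $D(N)\asymp U(\log N)/N$.

We pass to the circle, as McCullagh (1996) does for the Cauchy family. Let $y=\cot(t/2)$, $|t|\le\pi$, so that $h\,dy=c|\sin(t/2)|^{\nu-1}dt$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(h)$. Let $\mathcal S_k$ be the span of $\sin t,\dots,\sin kt$, and define $\ell(q)=\int yq\,h\,dy$. Note that $|y\sin mt|\le2m$.

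*The norm of $\ell$ on $\mathcal S_k$.* Consider the Fejér polynomial
$$F_k(t)=\frac{\sin^2(kt/2)}{k^2\sin^2(t/2)},\qquad 0\le F_k\le\min\Big(1,\frac{1+y^2}{k^2}\Big).$$
Since $1-F_k$ is divisible by $1-\cos t$, the function $q_k=y(1-F_k)$ belongs to $\mathcal S_k$. For $k\ge2$,
$$\langle q_k,q_k\rangle\le\ell(q_k),\qquad \ell(q_k)\ge U(k/2)/2,\qquad |q_k|\le2k. \tag{16}$$
The last bound follows from Bernstein's inequality, which gives $1-F_k\le k|t|$.

Conversely, let $q\in\mathcal S_k$ have unit norm, and put $u=qF_k\in\mathcal S_{2k}$. For $|t|\ge1/(4k)$ we have $F_k^2\le C(k|t|)^{\nu-1}$, so this range contributes at most $Ck^{\nu-1}$ to $\int u^2dt$. Since $\|u\|_\infty^2\le k\int u^2dt$, the remaining range contributes at most half of the integral. Hence $\|u\|_\infty\le Ck^{\nu/2}$.

If $|y|>k$, then $|t|\le2/|y|$ and $F_k\ge\sin^21$. Bernstein's inequality and $u(0)=0$ now give $|yq|\le Ck^{1+\nu/2}$. Splitting $\ell(q)$ at $|y|=k$ yields
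$$|\ell(q)|\le\sqrt{U(k)}+Ck^{1-\nu/2}\le C\sqrt{U(k)}. \tag{17}$$

*Upper bound.* With $z=\theta+is$ and $\zeta=(z-i)/(z+i)$, a direct calculation gives
$$\frac{p_\lambda(y)}{h(y)}=s^\nu\Big(\frac2{|z+i|}\Big)^{\nu+1}|1-\zeta e^{it}|^{-\nu-1}. \tag{18}$$
On $\Lambda$, $|\zeta|$ is bounded away from one. So the ratio is bounded, and its odd part $q_\lambda$ has sine coefficients $O(\varrho^m)$ for some $\varrho<1$, uniformly in $\lambda$. In particular, $yq_\lambda$ is uniformly bounded. If $[y]_R$ denotes $y$ clipped to $[-R,R]$, symmetry and dominated convergence give
$$\ell(q_\lambda)=\lim_{R\to\infty}E\{[\theta+s\varepsilon]_R-[s\varepsilon]_R\}=\theta.$$

Let $\phi\in\mathcal S_k$ satisfy $\langle\phi,q\rangle=\ell(q)$ for all $q\in\mathcal S_k$. By (17), $v(\phi)\le CU(k)$. In the bias $\langle\phi,q_\lambda\rangle-\ell(q_\lambda)$, the first $k$ sine terms cancel. Thus
$$b(\phi)\le C\sum_{m>k}\varrho^m\big(\sqrt{U(k)}+m\big).$$
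Taking $k=\lceil C\log N\rceil$ with $C$ large proves the upper bound.

*Lower bound.* Fix $r_0>0$ so small that the circle $|\zeta|=r_0$ corresponds to points of $\Lambda$. The Taylor coefficients $a_m$ of $(1-x)^{-(\nu+1)/2}$ satisfy $a_m\ge2^{-m}$. Hence the $m$th Fourier coefficient of $|1-r_0e^{it}|^{-\nu-1}$ is
$$\sum_ja_ja_{j+m}r_0^{2j+m}\ge(r_0/2)^m.$$
Divide (18) by its prefactor and integrate around the circle against $\sin(m\arg\zeta)$. This produces a signed measure $\mu_m$, of total variation at most $C^m$, with $\int p_\lambda\,d\mu_m=h\sin mt$. Taking odd parts and applying $\ell$ shows that $\int\theta\,d\mu_m=\ell(\sin mt)$. So every $\phi$ satisfies
$$|\langle\phi,\sin mt\rangle-\ell(\sin mt)|\le C^mb(\phi).$$
Expanding $q_k$ in sines and using (16), we obtain
$$\ell(q_k)\le\sqrt{v(\phi)\ell(q_k)}+C^kb(\phi).$$
Take $k=\lfloor c\log N\rfloor$ with $c$ small. Then either $b(\phi)\ge N^{-1/4}$ or $v(\phi)\ge\ell(q_k)/4\ge cU(\log N)$. ∎

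### Proof of Theorem 3

Proposition 1, applied with a single known scale, and Remark 2 following it give $\Psi_0\ge c/N$.

For the upper bounds, fix $\beta\in(0,1)$. There are probability densities of arbitrarily small support with Fourier transform $O(e^{-|\xi|^\beta})$ (Ingham (1934)). Smoothing with a symmetric one gives $2\pi$-periodic functions
$$u(y)=\sum_{j\ge1}u_j\sin jy,\qquad \omega(y)=\sum_{j\ge0}\omega_j\cos jy,\qquad |u_j|+|\omega_j|\le Ce^{-j^\beta},$$
where $u(y)=y$ and $\omega(y)=0$ on $[-1,1]$, and $\omega$ is nonnegative and not identically zero. The identity $j^\alpha=c\int(1-\cos jy)|y|^{-1-\alpha}dy$ shows that $\gamma:=\sum j^\alpha\omega_j<0$.

Let $k=\lceil(2\log N)^{1/\beta}\rceil$ and $R=C_0k^{(1-\beta/\alpha)_+}$. For large $C_0$ we have $R\ge A$ and $\overline\tau(j/R)^\alpha\le j^\beta/2$ for all $j\le k$. For $t\in[\underline\tau,\overline\tau]$, define
$$\phi_t(y)=R\sum_{j\le k}u_je^{t(j/R)^\alpha}\sin\frac{jy}R,\qquad \psi_t(y)=\sum_{j\le k}\omega_je^{t(j/R)^\alpha}\cos\frac{jy}R.$$

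*Estimating the scale.* Let $\tau=\sigma^\alpha$ be the true value, and put
$$M(t)=E\psi_t(Y)=\sum_{j\le k}\omega_je^{(t-\tau)(j/R)^\alpha}E\cos\frac{jf(X)}R.$$
Since $\omega(f(X)/R)=0$, we have $|M(\tau)|\le\sum_{j>k}|\omega_j|\le C/N$. By dominated convergence, $R^\alpha M'(t)\to\gamma$ as $C_0,k\to\infty$, uniformly in $t,\tau,f$ and $P_X$. We may therefore fix $C_0$ so that $M'\le\gamma R^{-\alpha}/2$ for all large $N$.

Let $\hat M(t)$ be the average of $\psi_t(Y)$ over half of the observations, and let $\hat\tau$ minimize $|\hat M|$ on $[\underline\tau,\overline\tau]$. Both $\psi_t$ and $\partial_t\psi_t$ are uniformly bounded. Writing $\hat M-M$ as its value at $\underline\tau$ plus the integral of its derivative gives $E\sup_t|\hat M-M|^2\le C/n$. Since $|M(\hat\tau)|\le|M(\tau)|+2\sup_t|\hat M-M|$, it follows that
$$E(\hat\tau-\tau)^2\le CR^{2\alpha}/N.$$

*Combining.* Apply the algorithm with $\phi_{\hat\tau}$ to the other half of the data. At the true scale,
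$$E\phi_t(\theta+\sigma\varepsilon)=R\sum_{j\le k}u_je^{(t-\tau)(j/R)^\alpha}\sin\frac{j\theta}R.$$
For $|\theta|\le A$, this differs from $Ru(\theta/R)=\theta$ by at most $CR^{-\alpha}|t-\tau|+CR/N$. Also $|\phi_t(y)|\le C\min(|y|,R)$, so its second moment is at most $CR^{2-\alpha}$.

Applying (2) conditionally on $\hat\tau$, with $b$ and $v$ taken at the true scale, gives
$$\Psi_0(n,J)\le CR^{2-\alpha}/N,\qquad R\asymp(\log N)^{(1/\beta-1/\alpha)_+}.$$
For $\alpha<1$ take $\beta=\alpha$. For $\alpha\ge1$ take $\beta$ sufficiently close to one. ∎
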